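# THE SHARP CONVERGENCE FACTOR OF ONE-SWEEP SIMPLIFIED NEWTON ITERATIONS FOR GAUSS AND RADAU METHODS ON COERCIVE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider simplified Newton iterations for Gauss and Radau methods in which each linear solve is replaced by a single application of Jay's approximate block-LU preconditioner. The differential system is $My'=f(t,y)$ with $M$ symmetric and positive semidefinite. The frozen Jacobian $J$ is such that $-J$ is coercive and sectorial with half-angle $\varphi$, and $f-J$ has a global Lipschitz constant $\theta$ relative to the energy norm. If $2\theta+\tan\varphi<\sqrt3$, the iteration converges from every starting value with factor
$$\tau=\sqrt{\tfrac14+\left(\theta+\tfrac12\tan\varphi\right)^2},$$
uniformly in the stepsize, the dimension, and the number of stages. Neither the factor nor the threshold can be improved uniformly in the number of stages. For any strongly monotone and Lipschitz continuous $-f$, a suitable symmetric $J$ also gives uniform global convergence. For the linear systems, preconditioned GMRES converges uniformly for each $\varphi<\pi/2$, and we find its exact worst-case factor for $\varphi\le\pi/4$.

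**Key words.** global convergence, GMRES, implicit Runge–Kutta methods, inexact simplified Newton methods, preconditioning, sectorial operators, W-transformation

**AMS subject classifications.** 65F08, 65F10, 65H10, 65L06, 65M22

## 1. Introduction.

Jay [10], building on work with Braconnier [11], solves the stage equations of implicit Runge–Kutta (IRK) methods by simplified Newton iterations with a preconditioned inner solver. The preconditioner is a block-LU factorization of the W-transformed Jacobian whose pivots are replaced by independent real matrices $M-\gamma_jhJ$. In one experiment of [10], a very short inner iteration leaves the number of Newton steps almost unchanged. The accompanying theory does not explain this. It is local, it assumes that the inexact increments contract, and it does not use the structure of the preconditioner.

We ask the following question. *If the exact simplified Newton iteration contracts with factor $\theta$, what is the factor when each linear solve is replaced by one sweep of the preconditioner?* Under the coercivity and global Lipschitz assumptions of section 2, we answer it exactly, in the worst case over all numbers of stages. For symmetric $J$ and $\theta<\sqrt3/2$ the answer is $\sqrt{\theta^2+1/4}$. For linear problems with the exact Jacobian it is $1/(2\cos\varphi)$, so that $60^\circ$ is the critical angle.

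Section 2 contains the assumptions. In section 3 we review earlier work, define the iteration, and derive the inequality on which the convergence proofs rest. Global convergence is proved in section 4, and sharpness in section 5. Section 6 deals with GMRES.

## 2. The system of ODEs.

We consider the $n$-dimensional system
$$\frac{d}{dt}a(t,y)=f(t,y),\qquad y(t_0)=y_0,$$
a stepsize $h>0$, and two real matrices $M$ and $J$ that approximate $a_y$ and $f_y$. We put
$$N:=-hJ,\qquad S:=\tfrac12(N+N^T),\qquad \|u\|^2:=u^TSu,\qquad \|\rho\|_*^2:=\rho^TS^{-1}\rho,$$
and $\|u\|_M^2:=u^TMu$. The following assumptions will be used.

**A1.** $a(t,y)=My$, with $M$ symmetric and positive semidefinite.

**A2.** $S$ is positive definite, and $|u^T(N-S)v|\le\tan\varphi\,\|u\|\,\|v\|$ for all $u,v$, where $0\le\varphi<\pi/2$.

**A3.** $h\|f(t,y)-f(t,\bar y)-J(y-\bar y)\|_*\le\theta\|y-\bar y\|$ for all $y,\bar y$ and all $t\in[t_0,t_0+h]$.

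The factor $h$ cancels in A2 and A3. Assumption A2 says that the numerical range of $N$ lies in the sector $|\arg x|\le\varphi$, and it implies
$$|u^TNv|\le\sec\varphi\,\|u\|\,\|v\|. \tag{1}$$
We do not assume that $J$ is normal or that it commutes with $M$.

For example, take a conforming Galerkin discretization of $\partial_tu=\nabla\cdot k(x,t,\nabla u)-\mathbf w\cdot\nabla u$ on a bounded domain, with homogeneous Dirichlet conditions and a bounded divergence-free field $\mathbf w(x)$. Suppose that $\xi\mapsto k(x,t,\xi)-k_0\xi$ has Lipschitz constant $\theta k_0$, and let $J$ discretize $k_0\Delta-\mathbf w\cdot\nabla$. Then A1–A3 hold with $\theta$ and $\varphi$ independent of the mesh.

## 3. IRK methods and the one-sweep iteration.

### 3.1. Earlier work.

Iterations for stage equations are traditionally judged by their spectral radius on the scalar test equation [2, 19]. Block preconditioners have been analyzed through condition numbers or spectra, typically for a fixed number $s$ of stages [5, 7, 13, 14]. Richter, Springer, and Vexler [15] studied another approximate block-LU factorization, for discontinuous Galerkin time stepping of degree at most three. Southworth et al. [17] obtained condition number bounds for general dissipative operators, but these grow with $s$.

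The closest result independent of $s$ known to us is due to Smears [16]. For linear, symmetric positive definite problems and discontinuous Galerkin time stepping, his preconditioner gives the conjugate gradient factor $1/3$. Our results cover nonsymmetric and nonlinear problems and come with lower bounds.

For nonlinear parabolic problems with other time discretizations, iterations built on Zarantonello's fixed-point method [20] are studied in [1, 6]. The scaling in Theorem 4.4 is Zarantonello's. The proof of Theorem 4.1 follows the multiplier technique of control theory, as used for iterative methods in [12].

### 3.2. The iteration.

Throughout, $(A,b,c)$ is the Gauss, Radau IA, or Radau IIA method with $s\ge2$ stages. The stage equations are
$$F_i(Y):=a(t_0+c_ih,Y_i)-a(t_0,y_0)-h\sum_{j=1}^sa_{ij}f(t_0+c_jh,Y_j)=0,\qquad i=1,\dots,s.$$
Let $B=\operatorname{diag}(b_j)$, and let $W$ contain the values of the normalized shifted Legendre polynomials at the nodes. By [9, section IV.5] we have $W^TBW=I$ and
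$$X:=W^{-1}AW=\Gamma^{1/2}X_0\Gamma^{1/2},\qquad \Gamma=\operatorname{diag}(g_j),\qquad g_j=\frac1{4j-2}. \tag{2}$$
Here $X_0$ is tridiagonal, with subdiagonal entries $1$, superdiagonal entries $-1$, and diagonal $(1,0,\dots,0,\beta)$. We have $\beta=0$ for Gauss methods and $\beta=1$ for Radau methods. In particular $X+X^T$ is positive semidefinite.

Matrices of order $n$ will act blockwise on $\mathbf R^{sn}$, and we write $X$ and $W$ for $X\otimes I_n$ and $W\otimes I_n$. For a stage vector we set $\|Y\|^2:=\sum b_j\|Y_j\|^2$. For its transform $u=W^{-1}Y$ we set $\|u\|^2:=\sum\|u_j\|^2$. These quantities are equal, and the same holds for the other norms and inner products.

The transformed Jacobian is $K=I_s\otimes M+X\otimes N$. Let $K_L$ and $K_U$ be its strictly lower and upper block triangular parts. The preconditioner of [10] is
$$P=(\widetilde H+K_L)\widetilde H^{-1}(\widetilde H+K_U),\qquad \widetilde H=\operatorname{diag}(M+\gamma_jN),$$
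with $\gamma_j=g_j$ for $j<s$ and $\gamma_s=(1+\beta)g_s$. One application of $P^{-1}$, called a *sweep*, takes $2s-1$ solves with these $s$ real blocks. The *one-sweep iteration* is
$$Y^{k+1}=\Phi(Y^k),\qquad \Phi(Y):=Y-WP^{-1}W^{-1}F(Y). \tag{3}$$
Replacing $P$ by $K$ gives the exact simplified Newton iteration.

### 3.3. The defect of the preconditioner.

For $j\ge2$ define
$$R_j:=(M/g_{j-1}+N)^{-1}N,\qquad \omega_j:=g_j/g_{j-1}\in(0,1),\qquad E_j:=\omega_jR_j.$$
Put $E_1:=0$, $\omega_1:=0$, and $E:=\operatorname{diag}(E_j)$.

**Lemma 3.1.** *We have $P=K+ME$.*

*Proof.* The off-diagonal blocks and the first diagonal block of $P$ and $K$ agree. For $j\ge2$, in both cases $\beta=0,1$,
$$P_{jj}-K_{jj}=g_jN-g_jg_{j-1}N(M+g_{j-1}N)^{-1}N=g_jM(M+g_{j-1}N)^{-1}N=ME_j.\qquad\square$$

**Lemma 3.2.** *Assume A1 and A2. Write $R=R_j$ and $g=g_{j-1}$. For $u,v\in\mathbf R^n$ and $p=Ru$ we have $N(u-p)=Mp/g$ and*
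$$p^TNu\ge0,\qquad \|p\|^2+\tfrac2g\|p\|_M^2\le\sec^2\varphi\,\|u\|^2, \tag{4}$$
$$(Rv)^TNu-(Ru)^TNu\le\tfrac14\sec^2\varphi\,\|v\|^2. \tag{5}$$

*Proof.* The identity is the definition of $R$. Together with (1) it gives
$$\|p\|^2+\tfrac1g\|p\|_M^2=p^TNu\le\tfrac12\|p\|^2+\tfrac12\sec^2\varphi\,\|u\|^2,$$
which proves (4). With $z=(M/g+N^T)^{-1}Nu$, the left-hand side of (5) equals $z^TNv-z^T(M/g+N^T)z$. This is at most $\sec\varphi\,\|z\|\,\|v\|-\|z\|^2$, and (5) follows. $\square$

Since $0\le\omega_j<1$, inequality (5) also holds in $\mathbf R^{sn}$ with $E$ in place of $R$.

For two stage vectors $Y,\bar Y$ we now put
$$e:=W^{-1}(Y-\bar Y),\qquad u:=W^{-1}(\Phi(Y)-\Phi(\bar Y)),\qquad w:=u+E(u-e).$$
Let $\rho$ be the transform of the vector with blocks $h[f(t_0+c_jh,Y_j)-f(t_0+c_jh,\bar Y_j)-J(Y_j-\bar Y_j)]$. Under A3 we have $\|\rho\|_*\le\theta\|e\|$.

**Lemma 3.3.** *Assume A1 and A2, with $M$ positive definite. Then*
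$$w^T(Nu-\rho)\le0. \tag{6}$$

*Proof.* By (3), $P(u-e)=-Ke+X\rho$. Lemma 3.1 turns this into $Mw+X(Nu-\rho)=0$. With $z=Nu-\rho$ we get $w^Tz=-z^T(X\otimes M^{-1})z\le0$. $\square$

## 4. Global convergence.

### 4.1. The convergence factor.

The main result is the following.

**Theorem 4.1.** *Assume A1–A3 and $2\theta+\tan\varphi<\sqrt3$. Put*
$$\tau:=\sqrt{\tfrac14+\left(\theta+\tfrac12\tan\varphi\right)^2}<1.$$
*Then for all $s\ge2$ and $h>0$ the stage equations have a unique solution $Y^*$. For every $Y^0$ the iterates (3) satisfy*
$$\|Y^k-Y^*\|\le15\,\tau^k\,\|Y^0-Y^*\|,\qquad k\ge0.$$

Define $\psi\in[0,\pi/3)$ and $\lambda\in[0,1]$ by
$$\tan\psi=2\theta+\tan\varphi,\qquad \tan\varphi=(1-\lambda)\tan\psi,$$
with $\lambda=0$ if $\psi=0$. Write $c=\cos\psi$ and $\sigma=\sin\psi$, so that $\tau=1/(2c)$ and $\theta=\lambda\sigma\tau$. Put
$$\ell:=1-\lambda\sigma^2,\qquad \Delta:=\ell^2+\lambda^2\sigma^2c^2,\qquad \nu_0:=\frac{\ell(\ell+\lambda c^2)}{\Delta},\qquad \nu_1:=\frac{\ell\lambda c}{\Delta}.$$
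Note that $\ell\ge c^2$, that $\Delta=c^2+(1-\lambda)^2\sigma^2$, and that $c\ge1/2$. It follows that
$$0\le\nu_1\le\nu_0,\qquad \nu_1\le2\ell.$$
The proof of the theorem depends on a scalar inequality.

**Lemma 4.2.** *Let $p,\tilde p,q\in\mathbf C$ and $z=1+\mathrm it$ with $|t|\le\tan\varphi$. Put $u=p+q$ and $w=q+2p-2c\tilde p$. Then*
$$\operatorname{Re}(\bar wzu)-\tfrac\lambda4|w|^2-\lambda\sigma^2|u|^2\ \ge\ \ell(|p|^2-|\tilde p|^2)+\operatorname{Re}\big(\overline{(\nu_0p-\nu_1\tilde p)}\,zq\big). \tag{7}$$

*Proof.* Both sides are affine in $t$, and conjugating $p,\tilde p,q$ changes the sign of $t$. We may therefore take $t=\tan\varphi$. Then
$$cz=\lambda c+(1-\lambda)e^{\mathrm i\psi},\qquad c\bar ze^{\mathrm i\psi}=\ell+\mathrm i\lambda\sigma c,\qquad c^2|z|^2=\Delta.$$
Put $\delta:=\tilde p-e^{\mathrm i\psi}p$. Expanding and using the first identity, the difference of the two sides of (7) is
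$$\left(1-\tfrac\lambda4-\lambda\sigma^2\right)|q|^2+(1-\lambda)|\delta|^2+\operatorname{Re}\big(\bar q(\chi\tilde p+\chi'p)\big), \tag{8}$$
where
$$\chi=\lambda c+(\nu_1-2c)\bar z,\qquad \chi'=z+(2-\nu_0)\bar z-\lambda-2\lambda\sigma^2.$$
We have $\nu_0-\nu_1e^{\mathrm i\psi}=\ell/(\ell+\mathrm i\lambda\sigma c)$. Hence, by the second identity,
$$\begin{aligned}\chi'+e^{\mathrm i\psi}\chi&=\big[z+2\bar z-\lambda-2\lambda\sigma^2+\lambda ce^{\mathrm i\psi}-2c\bar ze^{\mathrm i\psi}\big]-\bar z(\nu_0-\nu_1e^{\mathrm i\psi})\\&=\ell(1-\mathrm i\tan\psi)-\ell e^{-\mathrm i\psi}/c=0.\end{aligned}$$
The last term of (8) is therefore $\operatorname{Re}(\bar q\chi\delta)$. The third identity gives
$$cz\chi=\lambda c^2z+\lambda\ell-2\Delta=(1-\lambda)(3\lambda\sigma^2-2+\mathrm i\lambda\sigma c).$$
Since $\sigma^2\le3/4$, we have $|3\lambda\sigma^2-2|\le2\ell$, and so $|\chi|\le2(1-\lambda)$. For the same reason $1-\lambda/4-\lambda\sigma^2\ge1-\lambda$. Thus (8) is at least $(1-\lambda)(|q|-|\delta|)^2\ge0$. $\square$

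*Proof of Theorem 4.1.* Suppose first that $M$ is positive definite. Define
$$V_j(v):=\ell\|R_jv\|^2+\frac{\nu_1}{2g_{j-1}}\|R_jv\|_M^2,\qquad V(e):=\lambda\sigma^2\|e\|^2+\sum_{j=2}^s\omega_jV_j(e_j).$$
We show that $V(u)\le\tau^2V(e)$. Put $\tilde u:=\tau e$. By (6) and A3,
$$w^TNu\le\theta\|w\|\,\|e\|=\lambda\sigma\|w\|\,\|\tilde u\|\le\tfrac\lambda4\|w\|^2+\lambda\sigma^2\|\tilde u\|^2. \tag{9}$$
For $0\le\omega\le1$ let $w_j(\omega):=u_j+\omega R_j(u_j-e_j)$, with $w_1(\omega):=u_1$, and let
$$Q_j(\omega):=w_j(\omega)^TNu_j-\tfrac\lambda4\|w_j(\omega)\|^2-\lambda\sigma^2\|u_j\|^2.$$
Then (9) reads
$$\sum_{j=1}^sQ_j(\omega_j)\le\lambda\sigma^2(\|\tilde u\|^2-\|u\|^2). \tag{10}$$
Each $Q_j$ is concave, and $Q_j(0)=(1-\lambda/4-\lambda\sigma^2)\|u_j\|^2\ge0$.

To estimate $Q_j(1)$ for $j\ge2$, put $p=R_ju_j$, $\tilde p=R_j\tilde u_j$, and $q=u_j-p$. Then $w_j(1)=q+2p-2c\tilde p$. The matrix $S^{-1}N$ is normal in the inner product defined by $S$, and by A2 its eigenvalues are of the form $1+\mathrm it$ with $|t|\le\tan\varphi$. We expand $p,\tilde p,q$ in an $S$-orthonormal eigenbasis, apply Lemma 4.2 to each component, and sum. This gives
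$$Q_j(1)\ge\ell(\|p\|^2-\|\tilde p\|^2)+(\nu_0p-\nu_1\tilde p)^TNq.$$
By Lemma 3.2, $Nq=Mp/g_{j-1}$. Since $\nu_0\ge\nu_1\ge0$, the last term is at least $\frac{\nu_1}{2g_{j-1}}(\|p\|_M^2-\|\tilde p\|_M^2)$. Concavity now yields
$$Q_j(\omega_j)\ge\omega_jQ_j(1)\ge\omega_j\big(V_j(u_j)-V_j(\tilde u_j)\big).$$
Inserting this in (10) gives $V(u)\le V(\tilde u)=\tau^2V(e)$.

It remains to compare $V$ with the norm. From (4), $\nu_1\le2\ell$, and $\sec\varphi\le2$ we get $V(e)\le4\|e\|^2$ and $\|Eu\|\le2\|u\|$. Put $m:=\tau V(e)^{1/2}$. The definition of $V$ gives $\theta\|e\|\le m$ and, because $\ell\ge c^2$, also $\|Ee\|\le2m$. By (6), (4), and (1),
$$\|u\|^2\le(Ee)^TNu+\theta\|e\|\,\|w\|\le4m\|u\|+m(3\|u\|+2m).$$
Hence $\|u\|\le7.5\,\tau V(e)^{1/2}$. We use this for the last of $k$ steps, and the contraction of $V$ for the others. The result is
$$\|\Phi^k(Y)-\Phi^k(\bar Y)\|\le15\,\tau^k\|Y-\bar Y\|. \tag{11}$$

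If $M$ is only semidefinite, the blocks of $\widetilde H$ are still invertible by A2. So $\Phi$ depends continuously on $M$, and (11) follows by replacing $M$ with $M+\varepsilon I$ and letting $\varepsilon\to0$. By (11), some power of $\Phi$ is a contraction. Thus $\Phi$ has a unique fixed point, and the fixed points of $\Phi$ are the zeros of $F$. $\square$

**Remark 4.3.** Assume A1–A3 with $M$ positive definite.

1. For the exact simplified Newton iteration, (6) holds with $w=u$. Hence $\|u\|\le\theta\|e\|$, and $\theta$ is a contraction factor of that iteration.
2. For $\rho=0$, inequalities (6) and (5) give $\|u\|^2\le\frac14\sec^2\varphi\,\|e\|^2$. Therefore $Z:=I-P^{-1}K$ satisfies
$$\|Z\|\le\frac1{2\cos\varphi}. \tag{12}$$
3. With $m$ Richardson sweeps per Newton step, started from zero, the new difference is $\hat u+Z^m(e-\hat u)$, where $\hat u$ is that of the exact iteration. The contraction factor is then at most $\theta+(1+\theta)(2\cos\varphi)^{-m}$. For $\theta<1$ and $\varphi<\pi/3$, a number of sweeps independent of $s$, $h$, and $n$ thus suffices.

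### 4.2. Strongly monotone problems.

For strongly monotone problems the threshold of Theorem 4.1 can be avoided by a different choice of $J$.

**Theorem 4.4.** *Assume A1. Let $S_0$ be symmetric positive definite and $0<\mu\le L$. Suppose that for all $t,y,\bar y$, with $\delta y=y-\bar y$ and $\delta f=f(t,y)-f(t,\bar y)$,*
$$-\delta f^T\delta y\ge\mu\,\delta y^TS_0\delta y,\qquad \delta f^TS_0^{-1}\delta f\le L^2\,\delta y^TS_0\delta y.$$
*Choose $J=-(L^2/\mu)S_0$. Then for all $s\ge2$ and $h>0$,*
$$\|\Phi(Y)-\Phi(\bar Y)\|\le\tfrac12\left(1+\sqrt{1-\mu^2/L^2}\right)\|Y-\bar Y\|.$$

*Proof.* As before, we may assume that $M$ is positive definite. Here $N=S$ and $\varphi=0$. Put $r:=S^{-1}\rho$ and $d:=e-r$, so that $d$ is the transform of the vector with blocks $-hS^{-1}\delta f$. The hypotheses give
$$\|d\|^2\le(\mu/L)^2\|e\|^2\le d^TSe.$$
Hence $\|r\|^2\le(1-\mu^2/L^2)\|e\|^2$ and $\|r\|^2+\|d\|^2\le\|e\|^2$. By (6) and (5),
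$$u^TS(u-r)\le(Ed)^TS(u-r)-\big(E(u-r)\big)^TS(u-r)\le\tfrac14\|d\|^2.$$
Completing the square gives $\|u-r/2\|^2\le\frac14(\|r\|^2+\|d\|^2)\le\frac14\|e\|^2$. Thus $\|u\|\le\frac12(\|e\|+\|r\|)$. $\square$

### 4.3. A nonlinear left-hand side.

The formulation of [10] also allows the nonlinearity to lie in $a$, as in filtration problems.

**Theorem 4.5.** *Let $f(t,y)=Jy+f_0(t)$ with $J$ symmetric negative semidefinite, and let $M$ be symmetric positive definite. Suppose that for some $0\le\theta<1$ and all $t,y,\bar y$,*
$$\|M^{-1}(a(t,y)-a(t,\bar y))-(y-\bar y)\|_M\le\theta\|y-\bar y\|_M.$$
*Then for all $s\ge2$ and $h>0$ the stage equations have a unique solution $Y^*$, and*
$$\|Y^k-Y^*\|_M\le\sqrt2\left(\tfrac{1+\theta}2\right)^k\|Y^0-Y^*\|_M.$$

*Proof.* By Lemma 3.1, $Mw+(X\otimes N)u=Mr$ for some $r$ with $\|r\|_M\le\theta\|e\|_M$. The matrix $ME$ is symmetric and satisfies $0\le ME\le M$. Define the seminorm $[u]^2:=\theta\|u\|_M^2+u^TMEu$, and put $\vartheta=(1+\theta)/2$.

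We multiply the equation by $u^T$ and use $u^T(X\otimes N)u\ge0$ together with the Cauchy–Schwarz inequality. This gives
$$\vartheta^{-1}[u]^2\le\|u\|_M^2+u^TMEu\le[e]\,[u],$$
where the first inequality follows from $ME\le M$. Hence $[u]\le\vartheta[e]$ and $\|u\|_M^2\le\vartheta[e]^2$. Since also $[e]^2\le2\vartheta\|e\|_M^2$, the map $\Phi^k$ has Lipschitz constant at most $\sqrt2\,\vartheta^k$. $\square$

## 5. Sharpness of the convergence factor.

Let $\theta\ge0$ and $0\le\varphi<\pi/2$ be arbitrary. Put $z=1+\mathrm i\tan\varphi$ and $\tan\psi=2\theta+\tan\varphi$. Identifying $\mathbf C$ with $\mathbf R^2$, we consider
$$y'=-(z+\mathrm i\theta)y,\qquad M=1,\qquad J=-z. \tag{13}$$
This problem satisfies A1–A3. Let $\mathcal D$ be the open disk whose diameter joins $0$ and $\frac12(1-\mathrm i\tan\psi)$. Then $\sup_{\mathcal D}|\zeta|=\tau$, with $\tau$ given by the formula of Theorem 4.1.

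**Theorem 5.1.** *Fix one of the three families of methods and a point $\zeta_0\in\mathcal D$. There are stepsizes $h_s$ such that the iteration matrix of (3) for problem (13) has an eigenvalue $\zeta_s$ with $\zeta_s\to\zeta_0$ as $s\to\infty$.*

*Proof.* Put
$$\kappa=1-\frac1\zeta,\qquad \alpha=\frac{z\zeta}{z\zeta+\mathrm i\theta},\qquad G=\frac{\alpha(1+\kappa)}z=\frac{2\zeta-1}{z\zeta+\mathrm i\theta}.$$
The Möbius function $G(\zeta)$ has negative real part exactly on $\mathcal D$. All estimates below are uniform for $\zeta$ in a small closed disk about $\zeta_0$. On this disk $\alpha$ and $\kappa$ are analytic, and $\alpha$, $\kappa$, $1-\kappa$, and $G$ do not vanish. If $\theta>0$, then $1-\alpha$ does not vanish either.

*Step 1: the characteristic equation.* Here $Pu=Ee-\mathrm i\theta hXe$. Hence $\zeta$ is an eigenvalue if and only if $I+\kappa E+(hz/\alpha)X$ is singular. We divide this matrix by $hz/\alpha$, multiply it on both sides by $\Gamma^{-1/2}$, and put $\epsilon=2/(hz)$. By (2) the determinant becomes $D_s+\beta D_{s-1}$, where
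$$D_0=1,\qquad D_1=1+\alpha\epsilon,\qquad D_j=q_jD_{j-1}+D_{j-2}, \tag{14}$$
$$q_j=\alpha\left[(2j-1)\epsilon+\kappa\,\frac{(2j-3)\epsilon}{1+(2j-3)\epsilon}\right].$$

*Step 2: formal solutions.* The map $\pi(j)\mapsto\pi(j)+\pi(j-1)$ is a bijection on the polynomials of degree at most $k$. Therefore the equation $p_j=q_j+1/p_{j-1}$ has unique formal solutions
$$p_j^\pm=\pm1+\sum_{k\ge1}\pi_k^\pm(j)\,\epsilon^k$$
in which $\pi_k^\pm$ is a polynomial of degree at most $k$. For both signs, $\pi_1^\pm(j)=\alpha(j+\kappa(j-1))$. In particular $p_1^+$ agrees with $D_1$ to first order, and we need the first order at which they differ.

Write $A_k(x)=\pi_k^+(x+1)$. Then $A_1=\alpha(1+(1+\kappa)x)$, and
$$A_2(x+1)+A_2(x)=A_1^2-\alpha\kappa(2x+1)^2,$$
$$A_3(x+1)+A_3(x)=2A_1A_2-A_1^3+\alpha\kappa(2x+1)^3.$$
A polynomial with $A(x+1)+A(x)=\sum_{k\le3}t_kx^k$ satisfies $A(0)=t_0/2-t_1/4+t_3/8$. It follows that $A_2(0)=\alpha\kappa(1-\alpha)/2$.

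If $\theta=0$, then $\alpha=1$ and this value vanishes. In that case $A_2=\frac12(1-\kappa)\big((1-\kappa)x^2+(1+\kappa)x\big)$, and the same rule gives $A_3(0)=\kappa(1-\kappa)/4$.

From now on $p_j^\pm$ denotes the series truncated at an order $m\ge3$, to be chosen below. We have shown that
$$r:=\frac{p_1^+-D_1}{p_1^+-p_1^-}=r_0(\zeta)\,\epsilon^l\,(1+O(\epsilon)), \tag{15}$$
where $r_0$ is analytic and nonzero, $l=2$ if $\theta>0$, and $l=3$ if $\theta=0$.

*Step 3: asymptotics of the determinant.* Choose
$$T:=-\frac{2l+\beta}{\operatorname{Re}G(\zeta_0)}>0,\qquad \Lambda:=T\log s,\qquad h_s:=\frac{2s^2}{\Lambda}.$$
Then $\epsilon=\Lambda/(zs^2)$. The residual $p_j^\pm-q_j-1/p_{j-1}^\pm$ is an analytic function of $(j\epsilon,\epsilon)$ near the origin, with no terms of degree at most $m$. It is therefore $O((\Lambda/s)^{m+1})$ for $2\le j\le s$.

For large $s$ we also have $|q_j|\le C\Lambda/s$ and $|p_j^\pm\mp1|\le C\Lambda/s$, with $C$ independent of $m$. Thus the products $D_j^\pm:=p_1^\pm\cdots p_j^\pm$ are bounded by $e^{C\Lambda}$. The same bound holds, in the maximum norm, for the transition matrices of the recurrence (14).

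Put $D_0^\pm:=1$. The sequence $(1-r)D_j^++rD_j^-$ has the same initial values as $D_j$. By variation of constants,
$$D_j=(1-r)D_j^++rD_j^-+O\big(s\,e^{2C\Lambda}(\Lambda/s)^{m+1}\big),\qquad j\le s. \tag{16}$$
The remainder is smaller than any prescribed power of $1/s$ once $m$ is large enough.

Next, $\log(\pm p_j^\pm)=\pm\alpha(1+\kappa)j\epsilon+O(|\epsilon|+j^2|\epsilon|^2)$, and the sum of these error terms over $j\le s$ tends to zero. Moreover $p_s^-+1=(\Lambda G/s)(1+o(1))$. Hence
$$D_s^++\beta D_{s-1}^+=(1+\beta)\,e^{\Lambda G/2}(1+o(1)),$$
$$D_s^-+\beta D_{s-1}^-=(-1)^s(-\Lambda G/s)^\beta\,e^{-\Lambda G/2}(1+o(1)).$$
With (15) and (16), and with $m$ large enough to absorb the remainder, we obtain
$$\frac{e^{\Lambda G/2}}{1+\beta}(D_s+\beta D_{s-1})=e^{\Lambda G}(1+o(1))-\eta_s\,r_0(\zeta)\,G^\beta(1+o(1)). \tag{17}$$
Here $\eta_s=(-1)^{s+1}(-\Lambda/s)^\beta\epsilon^l/(1+\beta)$ does not depend on $\zeta$, and $|\eta_s|=s^{-2l-\beta+o(1)}$.

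*Step 4: location of a zero.* Let $G_s$ solve $e^{\Lambda G_s}=\eta_sr_0(\zeta_0)G(\zeta_0)^\beta$, with imaginary part within $\pi/\Lambda$ of that of $G(\zeta_0)$. By the choice of $T$ we have $G_s\to G(\zeta_0)$.

Parametrize $\zeta$ by $G(\zeta)=G_s+\xi/\Lambda$ with $|\xi|\le1$. After division by $e^{\Lambda G_s}$, the function (17) is analytic in $\xi$ and tends uniformly to $e^\xi-1$. By Hurwitz's theorem it has a zero for all large $s$. This zero gives the eigenvalue $\zeta_s$. $\square$

**Corollary 5.2.** *If $2\theta+\tan\varphi<\sqrt3$, no factor smaller than $\tau$ is valid in Theorem 4.1, even if the constant $15$ may depend on $s$, $h$, and the problem. If $2\theta+\tan\varphi>\sqrt3$, then for every sufficiently large $s$ there is a stepsize for which the iteration for (13) has spectral radius greater than one.*

For $\theta=0$, Theorem 5.1 and (12) show that the supremum of the spectral radius of $Z$, over all $s$, $h$, and problems satisfying A2, is exactly $1/(2\cos\varphi)$. The preconditioned Richardson iteration of [10] therefore converges for all $s$ on every sector of half-angle below $60^\circ$. It fails to do so on every sector of half-angle above $60^\circ$. The failure is proved only for large $s$, and nothing is asserted here about divergence of the three-stage methods used in [10].

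## 6. GMRES iterations.

Let $M$ be positive definite. After $k$ steps of GMRES in the $M$-inner product, the preconditioned residual has been reduced at least by the factor
$$r_k(\varphi):=\sup\ \min\{\|p(Z)\|_M:\ \deg p\le k,\ p(1)=1\}.$$
The supremum is taken over all $s$, $n$, $h$, $M$, and $J$ satisfying A2.

**Theorem 6.1.** *Let $0\le\varphi<\pi/2$, and put*
$$\varrho:=\frac{2^\nu-1}{2^\nu+1},\qquad \nu:=\frac{\pi}{\pi-2\varphi}.$$
*Then $r_k(\varphi)\ge\varrho^k$ for all $k$, and $\limsup_{k\to\infty}r_k(\varphi)^{1/k}<1$. If $\varphi\le\pi/4$, then $\lim_{k\to\infty}r_k(\varphi)^{1/k}=\varrho$.*

*Proof.* We again write $\kappa=1-1/\zeta$.

*Upper bound.* After a congruence we may take $M=I$. The theorem of Crouzeix and Palencia [3] applies to a matrix-valued rational function without poles on the numerical range of $N$. It bounds the norm of its value at $N$ by $1+\sqrt2$ times its maximum norm on that range. It therefore suffices to treat scalars $N=x\ne0$ with $|\arg x|\le\varphi$.

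Define
$$m(\kappa):=\inf_{v\ne0,\ |\arg v|\le\varphi}\operatorname{Re}\left[\frac v{|v|}\left(1+\frac\kappa{1+v}\right)\right].$$
This function is concave and continuous. It is at most $\cos\varphi$, with equality for $\kappa\ge0$. Hence $\mathcal U:=\{\kappa:m(\kappa)>0\}$ is open and convex and contains $[0,1]$.

We have $E_j=\omega_j/(1+v)$ with $v=1/(g_{j-1}x)$, so that $\|E\|_2\le1$. Since $X+X^T\ge0$ and $0\le\omega_j<1$,
$$\operatorname{Re}\frac{|x|}x\,u^*(K+\kappa E)u\ge m(\kappa)\|u\|_2^2.$$
Thus $\|(K+\kappa E)^{-1}\|_2\le1/m(\kappa)$ for $\kappa\in\mathcal U$. Let $\mathcal O$ be the image of $\mathcal U$ in the extended $\zeta$-plane. The identity
$$(\zeta I-Z)^{-1}=\zeta^{-1}I+\zeta^{-2}(K+\kappa E)^{-1}E$$
bounds the resolvent on compact subsets of $\mathcal O$, uniformly in $s$ and $x$.

The domain $\mathcal O$ is simply connected and contains $1$ and $\infty$. Let $\Psi$ map it conformally onto the unit disk with $\Psi(\infty)=0$, and fix $t$ with $|\Psi(1)|<t<1$. The Faber polynomials of the analytic curve $|\Psi|=t$, normalized to equal one at $\zeta=1$, are $O((|\Psi(1)|/t)^k)$ on this curve; see, e.g., [4]. Cauchy's formula gives the same bound for $r_k$. Letting $t\to1$, we find
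$$\limsup_{k\to\infty}r_k^{1/k}\le|\Psi(1)|<1.$$

*The case $\varphi\le\pi/4$.* Letting $v\to0$ shows that $\mathcal U$ is contained in the wedge
$$\mathcal U_0:=\{\kappa:|\arg(1+\kappa)|<\pi/2-\varphi\}.$$
For $v=|v|e^{\mathrm i\omega}$, the quantity in the definition of $m$, multiplied by $|1+v|^2$, equals
$$\operatorname{Re}\big((1+\kappa)e^{\mathrm i\omega}\big)+|v|\big(\cos2\omega+\operatorname{Re}(1+\kappa)\big)+|v|^2\cos\omega.$$
If $\varphi\le\pi/4$ and $\kappa\in\mathcal U_0$, all three coefficients are positive, uniformly for $|\omega|\le\varphi$. Hence $\mathcal U=\mathcal U_0$. For any $\varphi$, the conformal map belonging to $\mathcal U_0$ is
$$\Psi_0=\frac{(1+\kappa)^\nu-2^\nu}{(1+\kappa)^\nu+2^\nu},$$
and its modulus at $\zeta=1$ is $\varrho$.

*Lower bound.* Let $\Omega$ be the complement of the image of $\mathcal U_0$ in the $\zeta$-plane. It is the union of the closure of the disk $\mathcal D$ of section 5, for $\theta=0$, and of its mirror image in the real axis. We take direct sums of problems (13), absorbing the different stepsizes into $J$. By Theorem 5.1 this gives a sequence of admissible matrices $Z$ such that each point of $\Omega$ is a limit of their eigenvalues.

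For fixed $k$, the minimizing polynomials are bounded by $r_k\le1$ at these eigenvalues. A subsequence therefore converges to a polynomial $p$ of degree at most $k$, with $p(1)=1$ and $|p|\le r_k$ on $\Omega$. The maximum principle for $p\,\Psi_0^k$ outside $\Omega$ gives $\varrho^k\le r_k$. $\square$

**Remark 6.2.**

1. The worst-case factor is $1/3$ for symmetric problems and $3/5$ for $\varphi=\pi/4$.
2. The eigenvectors used for the lower bound are mutually orthogonal, so $Z$ is normal on their span. For normal matrices the polynomial bound is attained by GMRES for some right-hand side [8]. The lower bound thus applies to GMRES itself.
3. As $\varphi\to\pi/2$, the gap $1-\varrho$ is exponentially small in $1/\cos\varphi$. For the same linear problems, Theorem 4.4 applies with $S_0$ equal to the symmetric part of $-f_y$, $\mu=1$, and $L=\sec\varphi$. It gives the factor $(1+\sin\varphi)/2$ in the energy norm. At $\varphi=85^\circ$ the two gaps are about $7.6\cdot10^{-6}$ and $1.9\cdot10^{-3}$. In the worst case over $s$, a scaled symmetric part is then a much better choice of $J$ than the true Jacobian.

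## 7. Conclusion.

For Gauss and Radau methods under A1–A3, replacing each linear solve by one sweep of Jay's preconditioner turns the factor $\theta$ into $\sqrt{1/4+(\theta+\frac12\tan\varphi)^2}$. When this number is below one, convergence is global and uniform in the number of stages, and the factor is sharp. Strongly monotone Lipschitz problems beyond that threshold can be handled by a symmetric choice of $J$.

We have not treated Lobatto methods or systems in which both $a$ and $f$ are nonlinear. Reaction terms that are only locally Lipschitz, such as those of the Brusselator in [10], are also outside the assumptions. The exact GMRES factor for $\varphi>\pi/4$ is not determined here.
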